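\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\title{\textsc{A Short Proof of the Classification of Equilibria in a Dynkin Game with Private Brownian Motions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaitsgori and Groenewald studied a game in which two players privately observe independent Brownian motions, and whoever stops first is paid a function of his position. For rewards that are negative exactly on the negative half-line, their theorem gives infinitely many equilibria with infinite payoffs if the reward grows at least like a positive power, and excludes certain other equilibria under linear growth conditions. For linear rewards, it shows that finite equilibrium payoffs force some player to stop at once. We give a short, self-contained proof of the whole theorem, based on the exponential martingale. The main observation is that, for rewards of at least linear growth, a player whose opponent has a finite value must obey Wald's inequality.
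\end{abstract}

\textit{AMS 2020 Subject Classification:} 91A55, 60G40, 60G44.

\textit{Keywords:} Dynkin games, private information, exponential martingale, Wald's inequality.

\section{Introduction}

In a \textit{Dynkin game}, named after \cite{Dynkin}, each player selects a stopping time, and the earliest of these times ends the game and determines the payoffs. The classical theory gives all players the same information. Zero-sum games without this symmetry are treated by Gensbittel \& Gr\"un \cite{GenGru}, De Angelis, Ekstr\"om \& Glover \cite{DEG}, and De Angelis, Merkulov \& Palczewski \cite{DMP}. For other stopping games with \textit{private information}, see the contests of Seel \& Strack \cite{SeelStrack} and the exit game of Kwon \& Palczewski \cite{KwonPal}.

Gaitsgori \& Groenewald \cite{GG} introduced a nonzero-sum game in which each of two players sees only his own Brownian motion, and the first to stop collects a reward that depends on his position. Their main result, restated as Theorem \ref{main} below, classifies the Nash equilibria by finiteness of the payoffs, under sign and growth conditions on the reward.

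Their proof, the only earlier one known to us, uses different tools for different parts. Equilibria with infinite payoffs come from the asymptotics of Breiman \cite{Breiman} for square-root boundaries. Equilibria with exactly one infinite payoff are excluded by a theorem of Novikov \cite{Novikov}, which rests on Tauberian theory. For linear rewards, immediate stopping is derived from the general theory of optimal stopping \cite{PesShi}, an analysis of the stopping region, and the FKG inequality on Wiener space of Barbato \cite{Barbato}. Finally, the asymmetric equilibria are built from the solution by Shepp \cite{Shepp69} of a stopping problem with hyperbolic discounting, and from the solution by Anulova \cite{Anulova} of the inverse first-passage problem.

The proof given here needs none of these results. Besides basic properties of Brownian motion, Kolmogorov's zero--one law and the Borel--Cantelli lemma, it uses only the inequality
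\begin{equation}\label{exp}
\ex\left[e^{\lambda W_\tau-\lambda^2\tau/2}\,\ind_{\{\tau<\infty\}}\right]\le 1,\qquad \lambda>0.
\end{equation}
This holds for a standard Brownian motion $W$ and any stopping time $\tau$, by optional sampling at $\tau\wedge n$ and Fatou's lemma. The main change of method is that we study the \textit{mean} of the stopped position instead of the stopping region. For rewards of at least linear growth, if one player has a finite value, then the mean stopped position of the other, when defined, is at most his starting point. Each of the three non-existence statements of the theorem follows from this in a few lines.

Several ingredients are borrowed. From \cite{GG} we take the reduction \eqref{reduction} to a discounted problem, the square-root strategies \eqref{sqrt}, the postponement argument behind \eqref{postpone}, and the principle that a heavy-tailed stopping time gives the opponent an infinite value. The link between Wald's identity and tails of order $o(t^{-1/2})$ is known from Az\'ema, Gundy \& Yor \cite{AGY}, Novikov \cite{Novikov}, and Elworthy, Li \& Yor \cite{ELY}. The device of letting $\lambda\downarrow0$ in the exponential martingale comes from that literature; we need only its easy direction, which we prove. Exponential martingales were applied to square-root boundaries by Shepp \cite{Shepp67}.

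Section \ref{sec_model} describes the game. Section \ref{sec_main} states the theorem and sketches the argument, and Section \ref{sec_proof} gives the proof. Section \ref{sec_ext} records two by-products, one of which concerns mixed strategies. The lemmas used in Section \ref{sec_proof} are proved in Section \ref{sec_tech}, and Section \ref{sec_future} indicates the limits of the method.

\section{Model}\label{sec_model}

Let $W^{(1)},W^{(2)}$ be independent standard Brownian motions with natural filtrations $\mathbb{F}^{(1)},\mathbb{F}^{(2)}$. Fix starting points $x_1,x_2\in\mathbb{R}$ and a Borel reward function $f:\mathbb{R}\to\mathbb{R}$, and put $X^{(i)}:=x_i+W^{(i)}$. We write $y^\pm:=\max(\pm y,0)$.

A \textit{strategy} of player $i$ is an $\mathbb{F}^{(i)}$--stopping time $\tau$, with values in $[0,\infty]$, for which at least one of $\ex[f(X^{(i)}_\tau)^+]$ and $\ex[f(X^{(i)}_\tau)^-]$ is finite. Here the reward is taken to be zero on $\{\tau=\infty\}$. The set of strategies is denoted by $\mathcal{T}_i$. Against a given strategy $\tau_{3-i}$ of the opponent, which we suppress from the notation, the \textit{payoff} of $\tau\in\mathcal{T}_i$ and the \textit{value} of player $i$ are
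\[
J_i(\tau):=\ex\left[f\big(X^{(i)}_\tau\big)\left(\ind_{\{\tau<\tau_{3-i}\}}+\tfrac12\ind_{\{\tau=\tau_{3-i}<\infty\}}\right)\right],
\qquad
V_i:=\sup_{\tau\in\mathcal{T}_i}J_i(\tau).
\]

\begin{definition}
A pair $(\tau_1,\tau_2)\in\mathcal{T}_1\times\mathcal{T}_2$ is a (Nash) equilibrium if $J_i(\tau_i)=V_i$ for $i=1,2$.
\end{definition}

The conditions on the reward are those of \cite{GG}:
\begin{enumerate}[leftmargin=40pt,label=\textbf{(A\arabic*)}]
\item $f<0$ on $(-\infty,0)$ and $f\ge0$ on $[0,\infty)$;
\item $\liminf_{y\to\infty}f(y)/y^\gamma>0$ for some $\gamma>0$;
\item there are $k>0$ and $b\in\mathbb{R}$ with $f(y)\le ky+b$ for all $y$;
\item there is $k>0$ with $f(y)=ky$ for all $y$.
\end{enumerate}
Whenever (A2) holds, we fix $\kappa>0$ and $K\ge1$ such that
\begin{equation}\label{growth}
f(y)\ge\kappa y^\gamma,\qquad y\ge K.
\end{equation}

\section{Main results}\label{sec_main}

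\begin{theorem}[Gaitsgori \& Groenewald {\cite[Theorem 3.1]{GG}}]\label{main}
The following hold for all $(x_1,x_2)\in\mathbb{R}^2$.
\begin{enumerate}[label=\Roman*.]
\item Under (A1) and (A2), infinitely many equilibria give both players an infinite payoff. Specifically, the square-root hitting times \eqref{sqrt} form such an equilibrium for every sufficiently large $a$.

\item Under (A1), (A2) with $\gamma=1$, and (A3), no equilibrium has one finite and one infinite payoff.

\item Under (A1) and (A2) with $\gamma\ge1$, if $\max(x_1,x_2)<0$, then no equilibrium has two finite payoffs.

\item Under (A4), the equilibria with two finite payoffs are described as follows.
\begin{enumerate}[label=(\alph*)]
\item None of them has both $\pr(\tau_1>0)>0$ and $\pr(\tau_2>0)>0$.
\item A pair with $\tau_1=\tau_2=0$ a.s.\ is an equilibrium exactly when $\min(x_1,x_2)\ge0$.
\item An equilibrium with $\pr(\tau_i>0)>0$ and $\tau_{3-i}=0$ a.s., for some $i$, exists exactly when
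\[
\min(x_1,x_2)\le0<\max(x_1,x_2).
\]
In that case there are infinitely many.
\end{enumerate}
\end{enumerate}
\end{theorem}

As in \cite{GG}, we view the opponent as a discount factor. Put $c_i(\infty):=0$ and
\[
c_i(t):=\tfrac12\,\pr(\tau_{3-i}>t)+\tfrac12\,\pr(\tau_{3-i}\ge t),\qquad 0\le t<\infty.
\]
This function is non-increasing and lies between $\pr(\tau_{3-i}>t)$ and $\pr(\tau_{3-i}\ge t)$. Independence and Fubini's theorem, applied separately to $f^+$ and $f^-$, give
\begin{equation}\label{reduction}
J_i(\tau)=\ex\left[f\big(X^{(i)}_\tau\big)\,c_i(\tau)\right],\qquad \tau\in\mathcal{T}_i.
\end{equation}
When $\tau_i$ is a.s.\ finite, we denote the stopped position of player $i$ by $Y_i:=X^{(i)}_{\tau_i}$.

\subsection{Outline and Intuition}

\underline{For Part I}, inequality \eqref{exp} shows that the hitting time of a high square-root boundary has a tail at least of order $t^{-\beta}$, with $\beta$ small. Both players then survive until time $t$ with probability at least of order $t^{-2\beta}$, while the reward is of order at least $t^{\gamma/2}$.

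\underline{Parts II, III and IV(a)} rest on Lemma \ref{wald}, which says that under (A2) with $\gamma\ge1$,
\begin{equation}\label{key}
V_{3-i}<\infty\quad\Longrightarrow\quad \tau_i<\infty\ \text{ a.s.}\quad\text{and}\quad \ex[Y_i^+]\le x_i+\ex[Y_i^-].
\end{equation}
Under (A3) this rules out an infinite payoff for player $i$, which is Part II. If both payoffs are finite, then the player who stops first is never below zero. By independence, one of the two players never stops below zero at all, and \eqref{key} forces his starting point to be non-negative. This is Part III. With a linear reward, the same player gains nothing by waiting. If he nevertheless waits, the discount factor must be constant for a while, and then he has a strictly better strategy. This is Part IV(a).

\underline{For Parts IV(b) and IV(c)}, the only substantial task is to find a positive stopping time that deters the opponent from waiting. By \eqref{exp}, it suffices that this time be stochastically smaller than a suitable exponential variable.

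\section{Proof of Theorem \ref{main}}\label{sec_proof}

We take the four parts in order. The lemmas of Section \ref{sec_tech} do not depend on the present section.

\subsection{Proof of I}

For $a>0$, let player $i$ wait until he reaches the origin, and then until he meets a square-root boundary:
\begin{equation}\label{sqrt}
\begin{gathered}
\tau_a^{(i)}:=\sigma_i+\rho_i,\qquad\text{where}\\
\sigma_i:=\inf\big\{t\ge0:X^{(i)}_t=0\big\},\qquad
\rho_i:=\inf\big\{t\ge0:X^{(i)}_{\sigma_i+t}\ge a\sqrt{t+1}\big\}.
\end{gathered}
\end{equation}
This is a stopping time, since it is the first zero of the continuous adapted process $X^{(i)}_t-X^{(i)}_{t\wedge\sigma_i}-a\sqrt{(t-\sigma_i)^++1}$. By the strong Markov property, $\rho_i$ is independent of $\sigma_i$ and has the law of the time $\rho$ in Lemma \ref{tail}. Hence $\rho_i$ is a.s.\ finite, and
\[
\pr(\rho_i>t)\ge Ct^{-\beta},\qquad t\ge1,
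\]
where $C=C(a)>0$, and $\beta=\beta(a)\to0$ as $a\to\infty$.

Take any $a\ge K$ with $\beta<\gamma/4$. By \eqref{growth}, the reward $f(a\sqrt{\rho_i+1})$ is at least $\kappa\rho_i^{\gamma/2}\ge0$, so $\tau_a^{(i)}\in\mathcal{T}_i$. Let both players use \eqref{sqrt}, and let $t\ge1$. On the event $\{\sigma_i\le1,\ \rho_i>t\}$ we have $\tau_a^{(i)}\le2\rho_i$. Since $c_i(s)\ge\pr(\rho_{3-i}>s)$, the discounted reward on this event is at least
\[
\kappa\rho_i^{\gamma/2}\cdot C(2\rho_i)^{-\beta}\ge 2^{-\beta}\kappa C\,t^{\gamma/2-\beta}.
\]
Therefore
\[
J_i\big(\tau_a^{(i)}\big)\ge 2^{-\beta}\kappa C^2\,\pr(\sigma_i\le1)\,t^{\gamma/2-2\beta}\longrightarrow\infty\qquad\text{as }t\to\infty.
\]
Both payoffs are infinite, so the pair is an equilibrium. Different values of $a$ give different equilibria, because $\tau_a^{(i)}<\tau_{a'}^{(i)}$ a.s.\ when $a<a'$. \qed

\subsection{Proof of II}

Values are non-negative, since a player can stop on first entering $[K,\infty)$. So suppose that an equilibrium has, say, $J_1(\tau_1)=+\infty$ and $V_2<\infty$. Then \eqref{key} applies with $i=1$. The infinite payoff gives $\ex[f(Y_1)^+]=\infty$, and so $\ex[f(Y_1)^-]<\infty$ by the definition of $\mathcal{T}_1$. Since $kY_1+b\ge f(Y_1)$, we get $\ex[Y_1^+]=\infty$ and $\ex[Y_1^-]<\infty$. This contradicts \eqref{key}. \qed

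\subsection{Proof of III}

Both steps below hold for arbitrary starting points, and will be used again in Part IV.

\underline{Step 1:} Whatever the opponent's strategy, every a.s.\ finite $\mathbb{F}^{(i)}$--stopping time $\tau$ satisfies
\begin{equation}\label{postpone}
V_i\ge\ex\left[f\big(X^{(i)}_\tau\big)^+c_i(\tau)\right].
\end{equation}
Indeed, consider the a.s.\ finite stopping time $\inf\{t\ge\tau:X^{(i)}_t\ge0\}$. By (A1), its reward is non-negative, and it equals $\tau$ wherever $f(X^{(i)}_\tau)\ge0$. It is thus a strategy whose payoff is at least the right-hand side of \eqref{postpone}.

\underline{Step 2:} In every equilibrium with two finite payoffs, $\tau_1$ and $\tau_2$ are a.s.\ finite, and
\begin{equation}\label{oneplayer}
Y_i\ge0\ \text{ a.s.}\quad\text{and}\quad\ex[Y_i]\le x_i\qquad\text{for at least one }i\in\{1,2\}.
\end{equation}
Finiteness of the stopping times follows from \eqref{key}. Comparing \eqref{postpone} for $\tau=\tau_i$ with the equality $V_i=J_i(\tau_i)<\infty$, we obtain, for $i=1,2$,
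\[
0=\ex\big[f(Y_i)^-c_i(\tau_i)\big]\ge\tfrac12\,\ex\big[f(Y_i)^-\,\ind_{\{\tau_i\le\tau_{3-i}\}}\big].
\]
By (A1), the events $\{Y_i<0,\ \tau_i\le\tau_{3-i}\}$, $i=1,2$, are therefore null. Together they cover $\{Y_1<0,\ Y_2<0\}$, so independence gives
\[
\pr(Y_1<0)\,\pr(Y_2<0)=0.
\]
Thus $Y_i\ge0$ a.s.\ for some $i$, and \eqref{key} yields $\ex[Y_i]\le x_i$. This proves \eqref{oneplayer}.

In particular, two finite payoffs require $\max(x_1,x_2)\ge0$. \qed

\subsection{Proof of IV}

Dividing all payoffs by $k$, we may assume that $f(y)=y$. This reward satisfies (A1), and (A2) with $\gamma=1$. For $t>0$, the variable $X^{(i)}_t$ has mean $x_i$ and takes both signs with positive probability, so $\ex[(X^{(i)}_t)^+]>x_i^+$. Taking $\tau\equiv t$ in \eqref{postpone} gives
\begin{equation}\label{strict}
V_i>c_i(t)\,x_i^+\qquad\text{whenever }t>0\text{ and }c_i(t)>0.
\end{equation}
In particular,
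\begin{equation}\label{positive}
\pr(\tau_{3-i}>0)>0\quad\Longrightarrow\quad V_i>0.
\end{equation}

\textbf{Proof of IV(a):} Suppose that such an equilibrium exists, and choose $i$ as in \eqref{oneplayer}. Stopping at once pays $c_i(0)x_i$, and $c_i$ is non-increasing, so
\[
c_i(0)\,x_i\le V_i=\ex\big[Y_i\,c_i(\tau_i)\big]\le c_i(0)\,\ex[Y_i]\le c_i(0)\,x_i.
\]
All these quantities are equal, and they are positive by \eqref{positive}. Hence $c_i(0)>0$ and $\ex[Y_i]=x_i>0$, and $c_i(\tau_i)=c_i(0)$ a.s.\ on $\{Y_i>0\}$. As $Y_i=x_i$ on $\{\tau_i=0\}$, we also have
\[
\ex\big[Y_i\,\ind_{\{\tau_i>0\}}\big]=x_i\,\pr(\tau_i>0)>0.
\]
The event $\{Y_i>0,\ \tau_i>0\}$ thus has positive probability, and so $c_i(t)=c_i(0)$ for some $t>0$. Now \eqref{strict} gives $V_i>c_i(0)x_i$, a contradiction.

\textbf{Proof of IV(b):} If $\tau_{3-i}=0$ a.s., then
\begin{equation}\label{against0}
J_i(\tau)=\tfrac12\,x_i\,\pr(\tau=0),\qquad V_i=\tfrac12\,x_i^+,
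\end{equation}
the value being attained by $\tau\equiv0$ or $\tau\equiv1$. So stopping at once is a best response exactly when $x_i\ge0$.

\textbf{Proof of IV(c):} Consider an equilibrium with, say, $\tau_1=0$ a.s.\ and $\pr(\tau_2>0)>0$. Then \eqref{against0} forces $x_2\le0$. By \eqref{positive} we have $c_1(0)x_1=V_1>0$, so $x_1>0$.

Conversely, suppose that, say, $x_2\le0<x_1$. Put $\lambda:=1/x_1$ and choose $\eps\in(x_1^2/2,\,x_1^2]$. Lemma \ref{clock} provides an $\mathbb{F}^{(2)}$--stopping time $\tau_2$ with values in $\{\eps2^{-n}:n\ge0\}$ and $\pr(\tau_2\ge t)\le e^{-t/(2\eps)}$. It is bounded, hence a strategy, and
\[
c_1(0)=1,\qquad 0\le c_1(t)\le e^{-\lambda^2t/2},\quad t\ge0.
\]
We now use the standard verification argument for an exponentially discounted linear reward. Since $X^{(1)}_t=x_1(1+\lambda W^{(1)}_t)\le x_1e^{\lambda W^{(1)}_t}$, inequality \eqref{exp} gives, for every $\tau\in\mathcal{T}_1$,
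\[
J_1(\tau)\le x_1\,\ex\left[e^{\lambda W^{(1)}_\tau-\lambda^2\tau/2}\,\ind_{\{\tau<\infty\}}\right]\le x_1=J_1(0).
\]
So $0$ is a best response to $\tau_2$. By \eqref{against0}, $\tau_2$ is a best response to $0$. Thus $(0,\tau_2)$ is an equilibrium, with payoffs $x_1$ and $0$. Different values of $\eps\in(x_1^2/2,\,x_1^2]$ give stopping times with disjoint ranges, so there are infinitely many such equilibria. \qed

\section{Ramifications and Extensions}\label{sec_ext}

\subsection{The Sign Condition}

Assumption (A1) was not used in the proofs of Parts I and II, and it is not used in Section \ref{sec_tech}. These two parts therefore hold without it.

\subsection{Mixed Strategies}

An extension to mixed strategies is sketched in \cite[Section 5.4]{GG}. Here it needs no further argument. We used only two properties of the filtrations: they are independent, and $W^{(i)}$ is an $\mathbb{F}^{(i)}$--Brownian motion. In particular, we never assumed that $\pr(\tau_i=0)\in\{0,1\}$. So Theorem \ref{main} holds, with the same proof, for any filtrations with these two properties, strategies being defined by the same integrability condition. This covers the usual augmentations. It also covers randomization, where $\mathbb{F}^{(i)}$ is enlarged at time zero by a uniform variable $U_i$, with $U_1,U_2,W^{(1)},W^{(2)}$ independent.

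\section{Technical results}\label{sec_tech}

Throughout this section, $W$ is a standard Brownian motion with natural filtration $(\mathcal{F}_t)_{t\ge0}$. We shall use the familiar fact that, for any deterministic sequence $0<t_n\uparrow\infty$,
\begin{equation}\label{limsup}
L:=\limsup_{n\to\infty}\frac{W_{t_n}}{\sqrt{t_n}}=\infty\qquad\text{a.s.}
\end{equation}
Indeed, for each $M$, Fatou's lemma gives $\pr(L\ge M)\ge\pr(W_1\ge M)>0$. As $\{L\ge M\}$ is a tail event of the independent increments $W_{t_{n+1}}-W_{t_n}$, it has probability one.

The three lemmas follow in their order of use.

\begin{lemma}\label{tail}
For $a>0$, let $\rho:=\inf\{t\ge0:W_t\ge a\sqrt{t+1}\}$, and define $\beta>0$ by $4^{-\beta}=1-e^{-a^2/4}$. Then $\rho$ is a.s.\ finite, and there is $C>0$ such that $\pr(\rho>t)\ge Ct^{-\beta}$ for all $t\ge1$.
\end{lemma}

\begin{proof}
Finiteness follows from \eqref{limsup}. Write $S(t):=\pr(\rho>t)$, fix $t>0$, and put $\lambda:=a/(2\sqrt t)$. On $\{\rho\le4t\}$ we have $\lambda\sqrt\rho\le a$ and $W_\rho\ge a\sqrt\rho$, so
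\[
\lambda W_\rho-\tfrac12\lambda^2\rho\ \ge\ \tfrac12\,a\lambda\sqrt\rho\ =\ \tfrac14\,a^2\sqrt{\rho/t}.
\]
This is non-negative on $\{\rho\le t\}$ and at least $a^2/4$ on $\{t<\rho\le4t\}$. Hence \eqref{exp} gives
\[
1-S(t)+e^{a^2/4}\big(S(t)-S(4t)\big)\le1,\qquad\text{that is,}\qquad S(4t)\ge4^{-\beta}S(t).
\]
Since $\rho>0$, there is $s\in(0,1]$ with $S(s)>0$. Given $t\ge1$, choose $n\ge1$ with $4^{n-1}s\le t<4^ns$. Then $S(t)\ge S(4^ns)\ge4^{-n\beta}S(s)\ge(4t/s)^{-\beta}S(s)$.
\end{proof}

The next lemma is the center of the argument. Its first step is a variant of \cite[Lemma 6.2]{GG}. That lemma bounds the tail along \textit{some} sequence of times. We obtain a bound at \textit{all} large times, which is why dominated convergence suffices in the second step.

\begin{lemma}\label{wald}
Assume (A2) with $\gamma\ge1$. Let $\tau_i\in\mathcal{T}_i$, and suppose that the opponent's value against $\tau_i$ satisfies $V_{3-i}<\infty$. Then $\tau_i$ is a.s.\ finite, and $\ex[Y_i^+]\le x_i+\ex[Y_i^-]$.
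\end{lemma}

\begin{proof}
Take $i=1$, and write $\tau:=\tau_1$ and $W:=W^{(1)}$.

\underline{Step 1:} We show that
\begin{equation}\label{littleo}
\lim_{t\to\infty}\sqrt t\;\pr(\tau>t)=0,
\end{equation}
which implies that $\tau<\infty$ a.s. If \eqref{littleo} fails, there are $\delta>0$ and times $1\le t_n\uparrow\infty$ with $c_2(t_n)\ge\delta/\sqrt{t_n}$. Given $M\ge K$, let player 2 stop at the first $t_n$ for which $X^{(2)}_{t_n}\ge M\sqrt{t_n}$. Such a time exists a.s.\ by \eqref{limsup}. By \eqref{growth} and $\gamma\ge1$, his reward is at least $\kappa M\sqrt{t_n}>0$. So this is a strategy, and its discounted reward is a.s.\ at least $\kappa M\delta$. As $M$ is arbitrary, $V_2=\infty$, contrary to assumption.

\underline{Step 2:} We may assume that $\ex[Y_1^-]<\infty$, so that $W_\tau^-$ is integrable, and we must show that $\ex[W_\tau]\le0$. Inserting $e^{\lambda W_\tau}\ge1+\lambda W_\tau$ in \eqref{exp} gives
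\[
\ex\left[W_\tau\,e^{-\lambda^2\tau/2}\right]\le\frac1\lambda\,\ex\left[1-e^{-\lambda^2\tau/2}\right]=\int_0^\infty g(u/\lambda)\,e^{-u^2/2}\,du,
\]
where $g(s):=s\,\pr(\tau>s^2)$. The equality follows from $1-e^{-\lambda^2\tau/2}=\int_0^{\lambda\sqrt\tau}ue^{-u^2/2}\,du$ and Fubini's theorem.

Let $\lambda\downarrow0$. By \eqref{littleo}, the function $g$ is bounded and vanishes at infinity, so the right-hand side tends to zero. The variable on the left converges to $W_\tau$ and is bounded below by $-W_\tau^-$. Fatou's lemma gives $\ex[W_\tau]\le0$.
\end{proof}

\begin{lemma}\label{clock}
For every $\eps>0$ there is an $(\mathcal{F}_t)$--stopping time $\theta$, with values in $\{\eps2^{-n}:n\ge0\}$, such that $\pr(\theta\ge t)\le e^{-t/(2\eps)}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Put $t_n:=\eps2^{-n}$ and $A_0:=\Omega$. For $n\ge1$, let $A_n:=\{W_{t_n}\le q_n\}$, with $q_n$ chosen so that $\pr(A_n)=2^{-n}$. The event $N$ that infinitely many $A_n$ occur belongs to $\mathcal{F}_t$ for every $t>0$, and it is null by the Borel--Cantelli lemma. Set $\theta:=\eps$ on $N$. Off $N$, let $\theta$ be the smallest $t_n$ for which $A_n$ occurs.

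The event $\{\theta\le t\}$ is empty for $t=0$, equals $\big(\bigcup_{t_n\le t}A_n\big)\setminus N$ for $0<t<\eps$, and equals $\Omega$ for $t\ge\eps$. So $\theta$ is a stopping time. The required bound is trivial for $t=0$ and for $t>\eps$. Otherwise $t_n<t\le2t_n$ for some $n\ge1$, and
\[
\pr(\theta\ge t)\le1-\pr(A_n)=1-\frac{t_n}{\eps}\le1-\frac{t}{2\eps}\le e^{-t/(2\eps)}.\qedhere
\]
\end{proof}

\section{Future research}\label{sec_future}

Step 1 of Lemma \ref{wald} needs a reward of at least linear growth, an infinite horizon, and the absence of external discounting. Our argument therefore does not address the games with bounded rewards, a finite horizon, or discounting that are proposed in \cite[Section 7]{GG}. On the other hand, \eqref{oneplayer} holds for every reward satisfying (A1) and (A2) with $\gamma\ge1$, whatever the shape of the stopping region. It may thus help with another question raised there, that of extending Part IV beyond affine rewards.

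\end{document}
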